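# Dimension thresholds for positive semidefinite estimation of the spectral density matrix of a Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinkage estimation and the frequency domain bootstrap both rely on a positive semidefinite estimate of the spectral density matrix. We study how accurate such an estimate can be for a $P$-dimensional Gaussian series of length $T$. The spectral density matrix is well conditioned and lies in a sufficiently large operator norm Hölder ball of order $s\in(2,4]$. The risk is the worst mean squared error, at a fixed frequency, for the spectrum of a normalized linear combination of the components. Without the constraint, the minimax rate is $T^{-2s/(2s+1)}$ in every dimension. With it, the rate is the larger of this and $(P^{s-2}/T^{3s})^{2/(4s+7)}$ for $P\le T^{1-\varepsilon}$, and it jumps to $T^{-4/5}$ for $P\ge T^{1+\varepsilon}$. The Bartlett–Priestley smoothed periodogram is asymptotically minimax among all positive semidefinite estimators, constant included, if and only if $P/T^{7/5}\to\infty$.

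**Keywords and phrases:** High-dimensional time series, minimax lower bound, positive semidefiniteness, shrinkage estimation, spectral analysis.

## 1. Introduction

An estimated spectral density matrix must be positive semidefinite (PSD) before one can simulate from it. Fiecas and von Sachs [5] meet this requirement in their multivariate Time-Frequency Toggle (TFT) bootstrap by adding a multiple of the identity to the smoothed periodogram matrix when necessary. Building on Böhm and von Sachs [2], they then shrink towards a PSD target. Their theory is for fixed $P$, kernels of order two and spans $M_T=o(T^{4/5})$, so the mean squared error of their smoothed periodogram is of larger order than $T^{-4/5}$. We ask how much any other kernel, target, weight or repair of the eigenvalues could gain when $P$ is large.

Two classical results bear on this question. Among *kernel* estimators that are always PSD, the Bartlett–Priestley window is optimal and has rate $T^{-4/5}$; see Priestley [12] and Andrews [1]. For fixed $P$, however, nonlinear estimators do better. Xiao and Linton [17] reduced the bias multiplicatively, and Politis [10] showed that a higher-order kernel estimator keeps its rate when its negative eigenvalues are set to zero. To our knowledge, the published literature does not say in which dimensions such gains remain possible.

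In the present work we minimize over *all* PSD estimators. We consider Gaussian series with well-conditioned spectra of smoothness $s\in(2,4]$, and measure the error in the spectra of fixed linear combinations of the components. There are three thresholds. Positivity starts to cost a power of $P$ at $P=T^{2s/(2s+1)}$. The exponent of the minimax rate is discontinuous at $P=T$. Beyond $P=T^{7/5}$, and only there, no PSD estimator improves even the asymptotic constant of the smoothed periodogram.

Section 2 gives the assumptions and constructs an estimator for $P\le T^{1-\varepsilon}$. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Positive semidefinite estimators for the spectral density matrix

### 2.1. The model and the risk

Let $\mathbf X(t)$, $t=1,\dots,T$, be a real, centered, stationary Gaussian series of dimension $P$. Write $\Gamma(j)=\mathbb E\,\mathbf X(t+j)\mathbf X(t)^\top$ and $\mathbf f(\omega)=\sum_j\Gamma(j)e^{-i2\pi\omega j}$. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

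Fix $\omega_0\in(0,1/2)$, $s\in(2,4]$ and $L,L'>0$. The class $\mathcal F$ consists of the spectral density matrices such that:

- (A1) $\frac12\mathrm{Id}\preceq\mathbf f(\omega)\preceq2\,\mathrm{Id}$ for all $\omega$;
- (A2) $\|\mathbf f^{(k)}(\omega)-\mathbf f^{(k)}(\omega')\|\le L'|\omega-\omega'|^{s-k}$ for all $\omega,\omega'$, where $k=\lceil s\rceil-1$;
- (A3) $\mathbf f(\omega_0)\preceq\mathrm{Id}$ and $\|\mathbf f''(\omega_0)\|\le L$.

Condition (A3) fixes the scale and curvature that enter the exact constant.

Fix an even trigonometric polynomial $\phi$ with $0\le\phi\le1/2$ and $\phi''(\omega_0)=L$ that vanishes only at $\pm\omega_0$ modulo one. An example is $\phi=\{1-(1-2\phi_0/p)^p\}/2$, where $p\ge2\max\phi_0$ is an integer and
$$\phi_0(\omega)=\frac{L(\cos2\pi\omega-\cos2\pi\omega_0)^2}{8\pi^2\sin^22\pi\omega_0}.$$
We assume throughout that $L'$ is large enough for $\phi$ to satisfy (A2).

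For a unit vector $u\in\mathbb C^P$, the series $u^*\mathbf X(t)$ has spectrum $u^*\mathbf fu$. Regional averages and contrasts of brain signals are of this form. Define
$$\mathrm R(\hat{\mathbf f})=\sup_{\mathbf f\in\mathcal F}\ \sup_{|u|=1}\mathbb E\,\big|u^*\{\hat{\mathbf f}-\mathbf f(\omega_0)\}u\big|^2,\qquad \mathrm R_+(P,T)=\inf_{\hat{\mathbf f}\succeq0}\mathrm R(\hat{\mathbf f}).$$
The infimum is over all measurable estimators with Hermitian PSD values.

### 2.2. The smoothed periodogram matrix

For a series $Y$ of length $n$, let $d_k=n^{-1/2}\sum_tY(t)e^{-i2\pi kt/n}$, $0<k<n/2$. Let $\omega_n$ be the Fourier frequency nearest to $\omega_0$, and put $x_k=k/n-\omega_n$, $f_0=\mathbf f(\omega_n)$ and $f_0''=\mathbf f''(\omega_n)$. Note that $f_0=\mathbf f(\omega_0)+O(1/n)$.

Let $w_k^b\propto(1-x_k^2/b^2)_+$ sum to one, and let $\mu_b=\frac12\sum_kw_k^bx_k^2$. Then $\mu_b\sim b^2/10$ as $nb\to\infty$. Define
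$$S_b=\sum_kw_k^bd_kd_k^*,\qquad \Delta_b=\frac{S_b-S_{b/2}}{\mu_b-\mu_{b/2}}=\sum_kJ_k^bd_kd_k^*,\qquad G_b=S_b-\mu_b\Delta_b .$$
These are the Bartlett–Priestley estimator, an estimator of $f_0''$, and a fourth-order kernel estimator. If $\mathbb Ed_kd_k^*=\mathbf f(k/n)$, then symmetry and Taylor's formula give, in operator norm,
$$\mathbb ES_b=f_0+\mu_bf_0''+O(b^s),\qquad \mathbb E\Delta_b=f_0''+O(b^{s-2}),\qquad \mathbb EG_b=f_0+O(b^s).\tag{1}$$

Take $Y=\mathbf X$. Since $\|\Gamma(j)\|\le C|j|^{-s}$, we have $\mathbb Ed_kd_l^*=\delta_{kl}\mathbf f(k/T)+O(1/T)$ and $\mathbb Ed_kd_l^\top=O(1/T)$, uniformly in $P$. By Isserlis' formula, if $\sum|a_k|=O(1)$, then $\sum a_k|u^*d_k|^2$ has variance
$$(1+o(1))\sum_k a_k^2\{u^*\mathbf f(k/T)u\}^2+O(T^{-2}).$$
Hence $\mathrm R(G_b)=O(T^{-2s/(2s+1)})$ for $b=T^{-1/(2s+1)}$. Likewise $\mathrm R(S_h)\sim L^2h^4/100+3/(5Th)$ as $h\to0$ and $Th\to\infty$, with $\mathbf f=(1+\phi)\mathrm{Id}$ asymptotically least favorable. Write $\tilde{\mathbf f}_T$ for $S_h$ with $h=\{15/(L^2T)\}^{1/5}$. Uniformly in $P$,
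$$T^{4/5}\,\mathrm R(\tilde{\mathbf f}_T)\to c^*:=\tfrac34(L^2/15)^{1/5}.\tag{2}$$

The usual repairs of $G_b=\sum a_kd_kd_k^*$ fail when $Tb=o(P)$. Under white noise, the Gram matrix of the vectors $d_k/\sqrt P$ in the window tends to the identity, so the nonzero eigenvalues of $G_b$ are $(1+o_p(1))Pa_k$. Discarding the negative ones makes the average autospectrum tend to $\lim\sum(a_k)_+>1$. Adding a multiple of the identity requires a multiple of order $P/(Tb)\to\infty$.

### 2.3. A bias correction that preserves positivity

#### 2.3.1. Nearly independent blocks

To form a fixed number $m'$ of blocks, let $g=\lceil T^{9/10}\rceil$ and $n=\lfloor T/m'\rfloor-2g$. Define
$$v(t)=\sin\big[\tfrac\pi2\min\{t/g,\,1,\,(n+g-t)/g\}\big]\quad\text{for }0\le t\le n+g,$$
and $v(t)=0$ otherwise. Then $\sum_{a\in\mathbb Z}v(t+an)^2=1$. Block $j\in\{0,\dots,m'-1\}$ is
$$Y_j(t)=\sum_av(t+an)\,\mathbf X\big(j(n+2g)+t+an\big),\qquad t=1,\dots,n.$$
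This folding is adapted from lapped transforms [11].

#### 2.3.2. The estimator

Define
$$r=\max\big\{T^{-s/(2s+1)},\ (P^{s-2}/T^{3s})^{1/(4s+7)}\big\},\qquad \gamma=P/T,\qquad h=1/(Tr^2).$$
For $T^{2s/(2s+1)}\le P\le T$, direct calculation gives
$$r=h^2(h^2\gamma)^{(s-2)/3},\qquad T^{4/5}\le Th\le T^{2s/(2s+1)}\le P.\tag{3}$$
Suppose also that $P\le T^{1-\varepsilon}$. For a large constant $\Lambda\ge1$, put
$$H=\Lambda(h^2\gamma)^{1/3},\quad m=\lceil5/\varepsilon\rceil,\quad\sigma=H^{1/(m+1)},\quad c_l=\sigma^{(l+1)/2},\quad b_l=H\sigma^{-l}\quad(0\le l\le m).$$
The procedure uses $m+3$ blocks.

1. Compute the pilot $\check f=G_{c_0}$ from block $0$. Replace it by $\mathrm{Id}$ if it has an eigenvalue outside $[1/4,4]$. Set $V_0=\check f^{-1}$.
2. For $l=1,\dots,m$, compute $D_1=G_{c_1}-\check f$ and $D_i=G_{c_i}-G_{c_{i-1}}$, $i\ge2$, taking the $G$'s from block $l$. Set $V_l=-V_0\sum_{i=1}^lD_iV_{l-i}$.
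3. Set $N_k=h^2H^2\sum_{l=0}^mb_l^{-4}w_k^{2b_l}$, $\nu=\sum_kN_k$ and $2\theta=\mu_h+\frac12\sum_kN_kx_k^2$.
4. Set $\Omega_k=\theta\sum_{l=0}^mJ_k^{b_l}V_l$. With the $d_k$ of block $m+1$, set $B=\sum_kd_kd_k^*\Omega_k$.
5. Compute $S=S_h$ from block $m+2$. With the $d_k$ of Step 4, set $q_k=d_k^*\Omega_kS\Omega_k^*d_k$ and
$$\hat{\mathbf f}_T=\frac1{1+\nu}\Big\{(\mathrm{Id}-B)S(\mathrm{Id}-B)^*+\sum_k(N_k-q_k)_+\,d_kd_k^*\Big\}.\tag{4}$$

The result is always PSD. The matrix $B$ estimates $\theta f_0''f_0^{-1}$, so the congruence subtracts about $2\theta f_0''$. It also adds $BSB^*$, which contains the term $\sum q_kd_kd_k^*$. That term is not negligible in high dimensions. The last sum in (4) raises its random weights to the known values $N_k$, and $\theta$ and $\nu$ cancel the resulting bias.

The multiplicative form is in the spirit of [17]. Step 2 combines sample splitting for an inverse, as in Fan, Weng and Zhou [4], with a truncation across resolutions like that of Robins et al. [13].

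## 3. Theoretical limits of positive semidefinite estimation

First, we give the minimax rate when the dimension is below the length of the series.

**Theorem 3.1.** *Assume the setting of Section 2.1 and fix $\varepsilon>0$. As $T\to\infty$, uniformly over $P\le T^{1-\varepsilon}$,*
$$\mathrm R_+(P,T)\asymp\max\big\{T^{-2s/(2s+1)},\ (P^{s-2}/T^{3s})^{2/(4s+7)}\big\}.$$
*The lower bound holds for all $P\le T$.*

The lower bound hides a scalar series in a random direction, a prior familiar from sphericity testing [9]. Roughly speaking, any PSD estimator then acts on the hidden series like a smoothed periodogram whose weights are at least $-C/P$. This limits how much bias it can cancel.

Second, the rate does not continue smoothly past $P=T$.

**Theorem 3.2.** *Assume the setting of Section 2.1 and fix $\varepsilon>0$. As $T\to\infty$, uniformly over $P\ge T^{1+\varepsilon}$, we have $\mathrm R_+(P,T)\asymp T^{-4/5}$.*

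The exponent thus falls from $(4s+4)/(4s+7)$ to $4/5$. The proof shows that the response of an estimator to the hidden spectrum is almost a polynomial of bounded degree. Its accuracy therefore extends to a spectrum outside $\mathcal F$ that vanishes at $\omega_0$, where positivity is most restrictive. Related obstructions for unconstrained functional estimation with independent data are due to Verzelen and Gassiat [15] and Kong and Valiant [8].

Third, we determine when the smoothed periodogram cannot be improved at all.

**Theorem 3.3.** *Assume the setting of Section 2.1, and let $c^*$ be as in (2).*

1. *If $P/T^{7/5}\to\infty$, then $T^{4/5}\mathrm R_+(P,T)\to c^*$.*
2. *If $P=O(T^{7/5})$, then $\limsup T^{4/5}\mathrm R_+(P,T)<c^*$.*

*Consequently $\mathrm R(\tilde{\mathbf f}_T)/\mathrm R_+(P,T)\to1$ if and only if $P/T^{7/5}\to\infty$.*

TABLE 1. *The minimax risk of PSD estimators for $s=4$. The unconstrained rate is $T^{-8/9}$ in every row.*

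| Dimension | $\mathrm R_+(P,T)$ |
|---|---|
| $P\le T^{8/9}$ | of order $T^{-8/9}$ |
| $T^{8/9}\le P\le T^{1-\varepsilon}$ | of order $P^{4/23}T^{-24/23}$ |
| $T^{1+\varepsilon}\le P=O(T^{7/5})$ | of order $T^{-4/5}$, with constant below $c^*$ |
| $P/T^{7/5}\to\infty$ | $(c^*+o(1))\,T^{-4/5}$ |

## 4. Discussion

The lower bounds cover every matrix that can generate a TFT bootstrap sample. They also cover every convex combination of a pre-regularized smoothed periodogram and a PSD target, however the spans, target and weight are chosen. For $P\ge T^{1+\varepsilon}$, none of these has risk $O(1/M_T)$ with $M_T/T^{4/5}\to\infty$. In this sense the exponent $4/5$ in Theorem 5.1 of [5] cannot be raised in such dimensions. For $P\le T^{1-\varepsilon}$, more accurate PSD estimators exist.

The lower bounds in Theorems 3.2 and 3.3 use only vector moving averages of a fixed, known order. For fixed $P$, such models admit PSD estimators with the parametric rate; see West [16] for frequency zero. The obstruction therefore does not come from a lack of smoothness.

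The choice of risk matters. Under Hilbert–Schmidt loss, projection onto the PSD cone never increases the error, and our results do not conflict with the gains reported in [5]. Our lower bounds use only real $u$, and $\mathcal F$ is rotation invariant. For estimators that are equivariant under orthogonal changes of coordinates, they therefore hold for a single autospectrum. For other estimators they concern linear combinations.

We have not determined the rate in the window $P=T^{1+o(1)}$, or the analog of Theorem 3.1 for $s>4$. The estimator (4) serves to establish the rate and is not tuned for practical use.

## Appendix A: Proofs of the lower bounds

Constants may depend on the fixed parameters, but not on $P,T,\mathbf f$ or $u$. For PSD matrices, $A\simeq A'$ means $(1-o(1))A'\preceq A\preceq(1+o(1))A'$. Both appendices use three standard facts.

**(F1)** On polynomials of bounded degree in Gaussian variables, the $L^q$ norms $\|\cdot\|_q$, $1\le q<\infty$, are equivalent. The constants depend only on the degree and the exponents [6, Chapters 5 and 6].

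**(F2)** Let $y_k$ be independent centered Gaussian vectors of dimension $p$, with covariances of norm at most $2$, and let $a_k$ be real. With probability at least $1-2e^{-x}$,
$$\Big\|\sum a_k(y_ky_k^*-\mathbb Ey_ky_k^*)\Big\|\le C\Big\{\big((p+x)\textstyle\sum a_k^2\big)^{1/2}+(p+x)\max|a_k|\Big\}.$$
This is Bernstein's inequality applied on a $1/4$-net of the sphere [14, Sections 2.8 and 4.4].

**(F3)** Let $\ell_i$ be the density of $N(0,\mathrm{Id}+E_i)$ with respect to $N(0,\mathrm{Id})$, where $\|E_i\|<1$. Under $N(0,\mathrm{Id})$, we have $\mathbb E\ell_1\ell_2=\det(\mathrm{Id}-E_1E_2)^{-1/2}$.

For a real even function $\psi$, let $\Phi[\psi]$ be the $T\times T$ Toeplitz matrix with symbol $\psi$. The map $\psi\mapsto\Phi[\psi]$ is linear and preserves order. Also $\operatorname{tr}\Phi[\psi]=T\int\psi$ and $\|\Phi[\psi]\|_{HS}^2\le T\int\psi^2$.

Call $\psi$ *admissible* if $|\psi|\le1/2$ and $\mathrm{Id}+\psi uu^\top\in\mathcal F$ for all real unit vectors $u$. Let $\mathbb P_\psi$ be the law of the $P\times T$ data matrix $X$ under this spectrum, with $u$ uniform on the real sphere. Thus $\mathbb P_0$ is white noise.

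**Lemma A.1.** *If $\psi$ is admissible and $\|\Phi[\psi]\|_{HS}^2=o(P)$, then the total variation distance between $\mathbb P_\psi$ and $\mathbb P_0$ tends to zero.*

*Proof.* Let $\Phi=\Phi[\psi]$, and let $u'$ be an independent copy of $u$. By (F3),
$$1+\chi^2(\mathbb P_\psi,\mathbb P_0)=\mathbb E\det\{\mathrm{Id}-(u^\top u')^2\Phi^2\}^{-1/2}\le\mathbb Ee^{(u^\top u')^2\|\Phi\|_{HS}^2}\le(1-2\|\Phi\|_{HS}^2/P)^{-1/2}.$$
The last step holds because the even moments of $u^\top u'$ are at most those of $N(0,1/P)$. ∎

Fix a PSD estimator $\hat{\mathbf f}$. Then $F=\operatorname{Re}\hat{\mathbf f}$ and $A=X^\top FX/P^2$ are PSD. Define the posterior risk
$$\rho_\psi=\mathbb E_\psi\big[\{u^\top Fu-1-\psi(\omega_0)\}^2\mid X\big].$$
Its $\mathbb P_\psi$-mean is at most $\mathrm R(\hat{\mathbf f})$. Whenever Lemma A.1 applies, it follows that
$$\rho_\psi=O_p(\mathrm R(\hat{\mathbf f}))\quad\text{under }\mathbb P_0.\tag{5}$$
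All stochastic orders in this appendix refer to $\mathbb P_0$.

**Lemma A.2.** *Let $\Psi=(\mathrm{Id}+\Phi[\psi])^{-1}-\mathrm{Id}$. Choose $\lambda$ so that $\Sigma=(\lambda\,\mathrm{Id}+X\Psi X^\top/P)^{-1}$ is positive definite with trace $P$. Put*
$$e_\psi=\operatorname{tr}(F\Sigma)/P,\qquad E=F-\{1+\psi(\omega_0)\}\mathrm{Id},\qquad\delta=(1+\|\Sigma-\mathrm{Id}\|_{HS}^2)/P.$$
*Then, for an absolute constant $C$,*
$$\rho_\psi\ge(1-C\delta^{1/4})\Big[\{e_\psi-1-\psi(\omega_0)\}^2+2P^{-2}\operatorname{tr}(E\Sigma E\Sigma)\Big].$$

*Proof.* We may assume that $\delta$ is small. The posterior density of $u$ is proportional to $\exp(-Pu^\top\Sigma^{-1}u/2)$. We compare it with an angular Gaussian law, as Kent, Ganeiber and Mardia [7] do for simulation.

Let $z=\Sigma^{1/2}\xi$ with $\xi$ standard normal. Then $z/|z|$ has density proportional to $(u^\top\Sigma^{-1}u)^{-P/2}$. Put $\tau=|\xi|^2/|z|^2$, $w=(\tau e^{1-\tau})^{P/2}\le1$ and $q=z^\top Ez$. With expectations over $\xi$,
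$$\rho_\psi=\mathbb E(wq^2|z|^{-4})/\mathbb Ew\ge\mathbb E(wq^2|z|^{-4}).$$

The variable $|z|^2-|\xi|^2$ has mean zero and variance $2\|\Sigma-\mathrm{Id}\|_{HS}^2$. By Chebyshev's inequality, outside an event of probability at most $2\delta^{1/2}$,
$$\big||z|^2-|\xi|^2\big|\le\delta^{1/4}\sqrt P,\qquad\big||\xi|^2-P\big|\le\delta^{1/4}P.$$
When these hold, $|z|^2=P\{1+O(\delta^{1/4})\}$ and $w\ge e^{-P(\tau-1)^2/2}\ge1-C\delta^{1/2}$. By Cauchy–Schwarz and (F1), the exceptional event contributes at most $C\delta^{1/4}\mathbb Eq^2$ to $\mathbb Eq^2$. Finally, $\mathbb Eq^2=(\operatorname{tr}E\Sigma)^2+2\operatorname{tr}(E\Sigma E\Sigma)$. ∎

For $\psi=0$ we have $\Sigma=\mathrm{Id}$. If $P\to\infty$, then (5) and Lemma A.2 give
$$|e_0-1|+\|F-\mathrm{Id}\|_{HS}/P=O_p(\mathrm R(\hat{\mathbf f})^{1/2}),\qquad\text{where }e_0=\operatorname{tr}F/P.\tag{6}$$

### Proof of the lower bound in Theorem 3.1

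**Step 1: the unconstrained rate.** Let $\zeta$ be smooth and supported in $[-1,1]$, with $0\le\zeta\le1=\zeta(0)$. For $b\to0$ and $|\omega|\le1/2$, put
$$y=(|\omega|-\omega_0)/b,\qquad\alpha=a_0b^s,\qquad\psi_1=-\alpha\zeta(y),\qquad\psi_2=-\alpha y^2\zeta(y).$$
For a small constant $a_0>0$, both functions are eventually admissible.

Take $b=T^{-1/(2s+1)}$ and a fixed $u$. By (F3), the law with spectrum $\mathrm{Id}+\psi_1uu^\top$ has bounded $\chi^2$ divergence from white noise. Le Cam's two-point inequality gives $\mathrm R(\hat{\mathbf f})\ge cT^{-2s/(2s+1)}$ for every estimator.

**Step 2: the hypotheses.** Suppose that $\mathrm R(\hat{\mathbf f})=o(r^2)$ along a sequence with $P\le T$. By Step 1, $P/T^{2s/(2s+1)}\to\infty$, so $Th=o(P)$. Let $H_0=(h^2\gamma)^{1/3}$ and $b=\kappa H_0$, with $\kappa>0$ fixed. By (3),
$$Tb/P=\kappa h^2/H_0^2\to0,\qquad r/\alpha=O(h^2/H_0^2).\tag{7}$$

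Let $\Phi_1,\Phi_2,\Phi_3$ have symbols $\zeta(y)$, $y^2\zeta(y)$ and $1\{|y|\le h/b\}$. They lie between $0$ and $\mathrm{Id}$, and their traces are at most $4Tb$, $4Tb$ and $4Th$. Comparing symbols gives
$$\Phi_1\preceq\Phi_3+(b/h)^2\Phi_2.\tag{8}$$
By (F2) and Chebyshev's inequality, with probability tending to one,
$$\|X\Phi_jX^\top\|\le CP,\qquad\operatorname{tr}(X\Phi_jX^\top)\le2P\operatorname{tr}\Phi_j\qquad(j=1,2,3).$$
We work on this event. Below, $C$ does not depend on $\kappa$.

**Step 3: the response of the estimator.** For $j=1,2$, let $\Psi_j$ correspond to $\psi_j$ and put $Q_j=X\Psi_jX^\top/P$. Then $Q_j\simeq\alpha X\Phi_jX^\top/P$. By Jensen's inequality, the multiplier in Lemma A.2 satisfies
$$0\le1-\lambda_j\le\operatorname{tr}Q_j/P\le C\alpha Tb/P.$$
Thus $\|\Sigma_j-\mathrm{Id}\|=O(\alpha)$, and both lemmas apply, with $\delta\to0$.

We have $\mathrm{Id}-\Sigma_j=\Sigma_jQ_j-(1-\lambda_j)\Sigma_j$. Also $\Sigma_jQ_j\simeq Q_j$, because the factors commute. Since $F$ is PSD,
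$$e_0-e_{\psi_j}=(1+o(1))\,\alpha\operatorname{tr}(A\Phi_j)-(1-\lambda_j)e_{\psi_j}.$$
By (5) and Lemma A.2, the left side is $\alpha+o_p(r)$ for $j=1$ and $o_p(r)$ for $j=2$, and $e_{\psi_j}=1+o_p(1)$. Hence, by (7),
$$\operatorname{tr}(A\Phi_1)=1+o_p(1),\qquad(b/h)^2\operatorname{tr}(A\Phi_2)\le C\kappa^3+o_p(1).$$

Next, $\|X\Phi_3X^\top\|_{HS}^2\le CP^2Th$. So (6) gives
$$\operatorname{tr}(A\Phi_3)\le CTh/P+C\sqrt{Th}\,\|F-\mathrm{Id}\|_{HS}/P=o_p(1).$$
Since $A$ is PSD, (8) yields $1\le C\kappa^3+o_p(1)$. This is false for small $\kappa$. ∎

### Preparations for $T=o(P)$

Put $\eta=(T/P)^{1/2}$ and $W=X^\top X/P$. By (F2), $\|W-\mathrm{Id}\|\le C\eta$ with probability tending to one, and we work on this event.

Let $\Phi$ be real symmetric with $\|\Phi\|\le1$. For complex $t,\lambda$ with $|t|\le\eta^{-1/2}$ and $|\lambda-1|\le\eta$, define
$$K=t\Phi\{\lambda\,\mathrm{Id}+(\lambda\,\mathrm{Id}-W)t\Phi\}^{-1},\qquad\Sigma=\lambda^{-1}(\mathrm{Id}+XKX^\top/P).\tag{9}$$
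For large $T$ these are analytic in $(t,\lambda)$, and $\|K\|\le2|t|$.

The equation $\operatorname{tr}\Sigma=P$ reads $\lambda-1=\operatorname{tr}(KW)/P$. Its right side has modulus at most $C\eta^2|t|<\eta$. By Rouché's theorem there is exactly one root $\lambda(t)$ in the disc. It is simple and hence analytic in $t$. It is real for real $t$, and $|\lambda(t)-1|\le C\eta^2|t|$. Write $\Sigma(t)$ for the resulting matrix.

Suppose that $t$ is real and $\mathrm{Id}+t\Phi\succ0$, and put $\Psi_t=(\mathrm{Id}+t\Phi)^{-1}-\mathrm{Id}$. Multiplying on the left by $\mathrm{Id}+t\Phi$ verifies that $(\lambda\,\mathrm{Id}+\Psi_tW)K=-\Psi_t$. Therefore
$$\Sigma(t)=\{\lambda(t)\mathrm{Id}+X\Psi_tX^\top/P\}^{-1}.\tag{10}$$
If $|t|\le1$ and $t\Phi=\Phi[\psi]$ with $\psi$ admissible, then $\Psi_t\succeq-\mathrm{Id}/3$. So (10) is positive definite and is the matrix of Lemma A.2. By (9), $\|\Sigma(t)-\mathrm{Id}\|_{HS}^2=O(T)$. Thus both lemmas apply, with $\delta\to0$.

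The eigenvalues $\beta_k$ of $\Phi[\phi]$ lie in $(0,1/2]$. If $\phi$ has degree $p'$, then $\Phi[\phi]$ is a principal submatrix of the circulant matrix with eigenvalues $\phi(k/(T+p'))$. By interlacing, for every nonincreasing function $\chi\ge0$,
$$\sum_{k=1}^T\chi(\beta_k)\le\sum_{k=1}^{T+p'}\chi\big(\phi(k/(T+p'))\big).\tag{11}$$

### Proof of Theorem 3.2

The upper bound is (2). For the lower bound, put $r=T^{-2/5}$ and $h=T^{-1/5}$, and suppose that $\mathrm R(\hat{\mathbf f})=o(r^2)$ along a sequence.

**Step 1: extrapolation.** Use (9) with $\Phi=\Phi[\phi]-\mathrm{Id}$, and let $e(t)=\operatorname{tr}\{F\Sigma(t)\}/P$. For $t\in[0,1/2]$, the function $t(\phi-1)$ is admissible. So $e(t)=1-t+o_p(r)$ at each fixed such $t$.

Since $F$ is PSD, $|e(t)|\le\|\Sigma(t)\|e_0\le C\eta^{-1/2}e_0$ on $|t|\le\eta^{-1/2}$. Let $D=\lceil4/\varepsilon\rceil$. By Cauchy's estimates, on $|t|\le1$ the function $e$ differs from its Taylor polynomial of degree $D$ by at most $C\eta^{D/2}e_0=O_p(1/T)$. Lagrange interpolation at $D+1$ fixed points of $[0,1/2]$ now gives $e(1)=o_p(r)$.

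**Step 2: positivity at $t=1$.** Here $0\preceq\Psi_1\preceq\Phi[\phi]^{-1}$. By (11), at most $CTh$ of the $\beta_k$ are below $h^2$. Since $\|W\|\le2$, (10) shows that $\Sigma(1)$ is positive definite and that all but $CTh$ of its eigenvalues are at least $h^2/4$.

Hence $\mathrm{Id}\preceq\Pi+4h^{-2}\Sigma(1)$ for a projection $\Pi$ of rank at most $CTh$. Taking the trace against $F/P$ and using (6),
$$e_0\le CTh/P+C\sqrt{Th}\,\|F-\mathrm{Id}\|_{HS}/P+4h^{-2}e(1)=o_p(1).$$
This contradicts $e_0=1+o_p(1)$. ∎

### Proof of Theorem 3.3(1)

Put $r=T^{-2/5}$, so that $\eta^2=o(r)$. By (2), it suffices to bound from below the risks of estimators with $\mathrm R(\hat{\mathbf f})=O(r^2)$.

**Step 1: the means.** Use (9) with $t=1$ and $\Phi=\Phi[\psi]$, for the admissible functions $\psi\in\{-1/2,\phi,-\phi\}$. Each $\Phi$ is definite, and $K^{-1}=\lambda\Phi^{-1}+\lambda\,\mathrm{Id}-W$. Since $\|\lambda\,\mathrm{Id}-W\|=O(\eta)$, we have $\pm K\simeq\pm\Phi$, with the sign that makes $\pm\Phi$ positive. Also $\lambda=1+o(r)$ and $\operatorname{tr}A\le\|W\|e_0=O_p(1)$. Since $A$ is PSD,
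$$e_\psi=\lambda^{-1}\{e_0+\operatorname{tr}(AK)\}=e_0+(1+o(1))\operatorname{tr}(A\Phi[\psi])+o_p(r).$$

By (5) and Lemma A.2, $e_\psi=1+\psi(\omega_0)+O_p(r)$. The choice $\psi=-1/2$ gives $\operatorname{tr}A=1+o_p(1)$. The choices $\psi=\pm\phi$ give $\operatorname{tr}(A\Phi[\phi])=O_p(r)$, and then
$$\tfrac12\sum_\pm(e_{\pm\phi}-1)^2\ge\{\operatorname{tr}(A\Phi[\phi])\}^2-o_p(r^2).$$

**Step 2: the variances.** Let $E=F-\mathrm{Id}$ and $Q=X\Phi[\phi]X^\top/P\succeq0$. By (9), $\Sigma_{\pm\phi}=\mathrm{Id}\pm Q+O(\eta)$. Since $\operatorname{tr}(EQEQ)\ge0$,
$$\tfrac12\sum_\pm\operatorname{tr}(E\Sigma_{\pm\phi}E\Sigma_{\pm\phi})\ge(1-C\eta)\|E\|_{HS}^2.$$
Moreover, $\|A\|_{HS}\le\|W\|(\|E\|_{HS}+\sqrt T)/P$ and $\sqrt T/P=o(r)$.

Let $a_k\ge0$ be the diagonal entries of $A$ in an eigenbasis of $\Phi[\phi]$. Lemma A.2 and (6) yield
$$\tfrac12(\rho_\phi+\rho_{-\phi})\ge\Big(\sum a_k\beta_k\Big)^2+2\sum a_k^2-o_p(r^2),\qquad\sum a_k=1+o_p(1).\tag{12}$$

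**Step 3: the constant.** What remains is the classical optimization over nonnegative windows. Let $h=\{15/(L^2T)\}^{1/5}$ and $\beta=Lh^2/10$. Then $Th\beta^2=3/20$ and $5\beta^2=c^*r^2$. We use $x^2\ge2\beta x-\beta^2$ together with
$$2a^2-2\beta a(5\beta-\beta_k)\ge-\tfrac12\beta^2(5\beta-\beta_k)_+^2\qquad(a\ge0).$$
These give
$$\Big(\sum a_k\beta_k\Big)^2+2\sum a_k^2\ge10\beta^2\sum a_k-\beta^2-\tfrac12\beta^2\sum(5\beta-\beta_k)_+^2.$$
By (11) and the quadratic behavior of $\phi$ at its two zeros,
$$\sum(5\beta-\beta_k)_+^2\le(1+o(1))\,2Th\,(5\beta)^2\int_{-1}^1(1-x^2)^2\,dx=8+o(1).$$
So the left side of (12) is at least $5\beta^2-o_p(r^2)$.

Finally, truncate $\rho_{\pm\phi}$ at $10\beta^2$ and apply Lemma A.1:
$$\mathrm R(\hat{\mathbf f})\ge\mathbb E_0\min\{\tfrac12(\rho_\phi+\rho_{-\phi}),\,5\beta^2\}-o(r^2)=(c^*-o(1))r^2.\qquad∎$$

## Appendix B: Proofs of the upper bounds

In the *Whittle model*, the blocks are independent Gaussian series on $\mathbb Z/n\mathbb Z$ with autocovariances $\sum_a\Gamma(k+an)$. Their ordinates $d_k$ are then independent complex normal vectors with covariances $\mathbf f(k/n)$, which for fixed $P$ is the usual limiting law [3]. In this model,
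$$\operatorname{var}\Big\{\operatorname{tr}\Big(Q\sum a_kd_kd_k^*\Big)\Big\}\le4\|Q\|_{HS}^2\sum a_k^2\quad\text{for nonrandom }Q.\tag{13}$$

**Lemma B.1.** *Let $P=O(T^{7/5})$. Uniformly over $\mathcal F$, the $\chi^2$ divergence of the joint law of the blocks from the Whittle model tends to zero.*

*Proof.* Within a block, with indices modulo $n$ and $|k|\le n/2$,
$$\operatorname{cov}\{Y(t+k),Y(t)\}=\sum_{j\equiv k}(1-\epsilon_{t,j})\Gamma(j),\qquad\epsilon_{t,j}=\tfrac12\sum_a\{v(t+j+an)-v(t+an)\}^2.$$
Here $\epsilon_{t,j}\le C\min(1,j^2/g^2)$ and $\|\Gamma(j)\|\le Cj^{-2}$. So this covariance differs from its Whittle value by at most $C\min(g^{-2},k^{-2})$ in operator norm. The total squared Hilbert–Schmidt error within blocks is at most $CPT/g^3$.

Different blocks use times at least $g$ apart, and the folding map has orthonormal rows. Their cross-covariances therefore contribute at most $CPT\sum_{j\ge g}j^{-4}\le CPT/g^3$. This bound tends to zero. The Whittle covariance is at least $\mathrm{Id}/2$, so (F3) completes the proof. ∎

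By Cauchy–Schwarz, the second moments of an error $Z$ under the two laws differ by $o(\|Z\|_4^2)$, the norm being taken in the Whittle model. We work in that model from now on, and write $\bar S=\mathbb ES$.

**Lemma B.2.** *Let $\Omega_k$ be nonrandom and $|u|=1$. Put $z_k=\Omega_k^*d_kd_k^*u$, $z=\sum z_k$, $\bar z=\mathbb Ez$ and $U=\sum\|\Omega_k\|^2$. Then $\operatorname{var}(x^*z)\le CU|x|^2$, and*
$$\sum\mathbb E|z_k|^2\le CPU,\qquad\mathbb E|z|^2\le|\bar z|^2+CPU,\qquad\Big\|\sum_{k\ne l}z_k^*\bar Sz_l\Big\|_2\le C(|\bar z|^2+\sqrt P\,U).$$

*Proof.* Cauchy–Schwarz gives $\mathbb Ez_kz_k^*\preceq C\|\Omega_k\|^2\mathrm{Id}$. With independence, this proves the first three claims.

For the last, expand each $z_k$ about its mean. The constant part is $O(|\bar z|^2+U)$. The linear part has variance $O(U|\bar z|^2+U^2)$. In the quadratic part, terms with different unordered pairs $\{k,l\}$ are orthogonal, and each has second moment at most $CP\|\Omega_k\|^2\|\Omega_l\|^2$. ∎

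### Proof of the upper bound in Theorem 3.1

The risk $\mathrm R_+$ is nondecreasing in $P$: append independent white noise components, take a principal submatrix of the estimate, and average over the added noise. We may therefore assume $\varepsilon\le1/10$ and $P\ge T^{2s/(2s+1)}$. Then
$$1/T\le h\le H\to0,\qquad b_m=\sigma\to0,\qquad\gamma\le\sigma^5,\qquad\nu\le2,\qquad\theta\sim h^2/4.$$
Put $\varrho=\sigma^{s-2}$. Since $s\le4$, we have $c_l^s\le\varrho^{l+1}$.

**Step 1: the inverse.** By (1) and (F2), $\|\check f-f_0\|\le C\varrho$ with probability at least $1-2e^{-P}$. Until Step 4 we condition on such a pilot.

By (1), (13) and (F2), for unit vectors $x,y$,
$$\|\mathbb ED_i\|\le C\varrho^i,\qquad\operatorname{var}(x^*D_iy)\le C\sigma^{-i}/T,\qquad\|D_i\|\le C(1+\gamma^{1/2}\sigma^{-i/2}).$$
The last bound holds with probability at least $1-Ce^{-P}$, and also in each fixed $L^q$.

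The two factors in $D_iV_{l-i}$ are independent. Induction on $l$, using the law of total variance for the middle bound, gives in the same sense
$$\|\mathbb EV_l\|\le C\varrho^l,\qquad\operatorname{var}(x^*V_ly)\le C\sigma^{-l}/T,\qquad\|V_l\|\le C(1+\gamma^{1/2}\sigma^{-l/2}).\tag{14}$$
The recursion also gives
$$\Big(\check f+\sum_{i=1}^m\mathbb ED_i\Big)\sum_{l=0}^m\mathbb EV_l=\mathrm{Id}+\sum_{i,l\le m,\ i+l>m}\mathbb ED_i\,\mathbb EV_l.$$
The first factor is $\mathbb EG_{c_m}=f_0+O(\varrho^{m+1})$, and $\varrho^{m+1}=H^{s-2}$. Hence
$$\sum_{l=0}^m\mathbb EV_l=f_0^{-1}+O(H^{s-2}).\tag{15}$$

**Step 2: removing the positive parts.** The weight $J_k^b$ vanishes for $|x_k|>b$. For $|x_k|\le b$, we have $|J_k^b|\le C/(Tb^3)$ and $w_k^{2b}\ge c/(Tb)$. By (14), $\|V_l\|^2\le Cb_l/H$. Therefore
$$P\|\Omega_k\|^2\le Ch^4\gamma H^{-1}\sum_lb_l^{-4}w_k^{2b_l}=C\Lambda^{-3}N_k,\tag{16}$$
where $C$ does not depend on $\Lambda$. This holds with probability at least $1-Ce^{-P}$, and in each fixed $L^q$.

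The matrix $S$ is independent of the vectors $\Omega_k^*d_k$. By (F2), outside an event of probability $CTe^{-Th}$, we have $q_k\le C|\Omega_k^*d_k|^2\le CP\|\Omega_k\|^2$ for all $k$. Fix $\Lambda$ so large that this and (16) imply $q_k\le N_k$. Then, outside an event of probability $CTe^{-Th}$, the estimator (4) equals the polynomial $\hat{\mathbf f}^\circ$ obtained by omitting the positive parts.

**Step 3: the error of $\hat{\mathbf f}^\circ$.** In the notation of Lemma B.2,
$$(1+\nu)\,u^*\hat{\mathbf f}^\circ u=\operatorname{tr}(SQ)+\sum N_k|d_k^*u|^2,\qquad Q=(u-z)(u-z)^*-\sum z_kz_k^*.$$
We apply that lemma conditionally on the $V_l$, so that $\bar z=\theta\sum_lV_l^*(\mathbb E\Delta_{b_l})u$. By (3), (14) and (16), in each fixed $L^q$,
$$U\le C/P\le Cr^2,\qquad|\bar z|^2\le Ch^4(1+\gamma/H)\le Ch^2H^2\le Cr.$$

The polynomial $|u-z|^2+\sum|z_k|^2$ dominates $\|Q\|_{HS}$ and has bounded mean. So $\mathbb E\|Q\|_{HS}^2\le C$ by (F1). By (13), replacing $S$ by $\bar S$ costs $O((Th)^{-1/2})=O(r)$ in $L^2$. Replacing $\sum N_k|d_k^*u|^2$ by its mean also costs $O(r)$, since $\sum N_k^2\le C/(TH)$.

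By Lemma B.2,
$$\operatorname{tr}(\bar SQ)=u^*\bar Su-2\operatorname{Re}(z^*\bar Su)+\sum_{k\ne l}z_k^*\bar Sz_l=u^*\bar Su-2\operatorname{Re}(\bar z^*\bar Su)+O_{L^2}(r).$$
By (14), $\bar z^*\bar Su$ has variance $O(h^4/(TH))=O(r^2)$. To find its mean, use (1), (14), (15) and $b_l^{s-2}\varrho^l=H^{s-2}$:
$$\theta\sum_lu^*\{f_0''+O(b_l^{s-2})\}\,\mathbb EV_l\,\{f_0+O(h^2)\}u=\theta u^*f_0''u+O(h^2H^{s-2}).$$
The remainder is $O(r)$ by (3). Finally, (1) and the definition of $\theta$ give
$$\bar S+\sum N_k\mathbf f(k/n)=(1+\nu)f_0+2\theta f_0''+O\Big(h^s+h^2H^2\sum_lb_l^{s-4}\Big).$$
This remainder is also $O(r)$, because $s\le4$ and $b_l\ge H\ge h$. The terms in $f_0''$ cancel, and so $\|u^*(\hat{\mathbf f}^\circ-f_0)u\|_2\le Cr$.

**Step 4: conclusion.** By (F1), the same bound holds in $L^4$. Since $\|V_0\|\le4$ always, the eighth moments of $\|\hat{\mathbf f}_T\|$ and $\|\hat{\mathbf f}^\circ\|$ grow at most polynomially in $T$. The exceptional events of Steps 1 and 2 therefore contribute $o(r^4)$ to the fourth moment. Lemma B.1 and $f_0=\mathbf f(\omega_0)+O(1/T)$ give $\mathrm R(\hat{\mathbf f}_T)\le Cr^2$. ∎

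### Proof of Theorem 3.3(2)

Use two blocks, so that $n\sim T/2$. Let $h=\{15/(L^2T)\}^{1/5}$, and let $b,\kappa>0$ be small constants. For $i=1,2$, let $S^{(i)}$ be $S_h$ from the $i$th of these blocks, and let $B^{(i)}=\kappa h^2\Delta_b$ from the other block. Consider the PSD estimator
$$\hat{\mathbf f}=\tfrac12\sum_{i=1}^2(\mathrm{Id}-B^{(i)})S^{(i)}(\mathrm{Id}-B^{(i)}).$$
For each $i$, apply Lemma B.2 with $\Omega_k=\kappa h^2J_k^b\,\mathrm{Id}$, so that $z=B^{(i)}u$. Then $|\bar z|=O(h^2)$ and $U\le C\kappa^2h^4/(Tb^5)$. The assumption $P=O(T^{7/5})$ says that $h^2P/T=O(1)$, and hence $PU\le C\kappa^2b^{-5}h^2$.

**Step 1: the bias.** By (1), the bias of $u^*\hat{\mathbf f}u$ is
$$h^2\Big[u^*\{f_0''/10-\kappa(f_0''f_0+f_0f_0'')\}u+O(\kappa b^{s-2}+\kappa^2b^{-5})+o(1)\Big].$$
The matrix in braces equals $(\mathrm{Id}-10\kappa f_0)f_0''(\mathrm{Id}-10\kappa f_0)/10+O(\kappa^2)$. By (A1) and (A3), its norm is at most $L(1-5\kappa)^2/10+O(\kappa^2)+o(1)$. Choosing first $b$ and then $\kappa$ small, the absolute bias is eventually at most $h^2(L/10-L\kappa/2)$.

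**Step 2: the variance.** The variance of $\frac12\sum_iu^*S^{(i)}u$ is at most $(1+o(1))\,3/(5Th)$. It remains to show that each correction $-2\operatorname{Re}(z^*Su)+z^*Sz$ has variance $o(h^4)$.

Given $z$, its variance is at most $C(|z|^2+|z|^4)/(Th)$ by (13). This has mean $o(h^4)$, by (F1) and $\mathbb E|z|^2=O(h^2)$.

The conditional mean is $-2\operatorname{Re}(z^*\bar Su)+z^*\bar Sz$. By Lemma B.2, its linear term and its terms with $k\ne l$ have variance $o(h^4)$. The remaining sum $\sum z_k^*\bar Sz_k$ has variance at most $CP^2\sum\|\Omega_k\|^4=O(h^4/T)$.

The error is a polynomial of degree six, so (F1) and Lemma B.1 transfer these bounds to the true model:
$$\mathrm R(\hat{\mathbf f})\le(1+o(1))\Big\{h^4\Big(\frac L{10}-\frac{L\kappa}2\Big)^2+\frac3{5Th}\Big\}.$$
After multiplication by $T^{4/5}$, the right side has a limit strictly below $c^*$. The last assertion of the theorem follows from parts (1) and (2) by passing to subsequences. ∎
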